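# Two Augmentations Are Enough: Connectivity and Latent Recovery in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is known to recover latent geometry when positive pairs have a suitable density. An augmentation with few parameters, however, reaches only a null set of latents. For this regime, Zaliaduonis et al. (2026) introduced a support-corrected InfoNCE loss, found that it admits orthogonal minimizers without selecting them, and argued that recovery needs either full support or inductive bias. We prove that two augmentations can replace both. For augmentations that rotate the latent sphere while leaving some direction fixed, every measurable minimizer is a linear isometry **if and only if** the augmentations have no common invariant feature. For nonlinear augmentations this connectivity condition is not always sufficient, but it is sufficient generically. On every closed connected analytic latent manifold in the sphere, **almost every pair of one-parameter augmentations** yields isometric recovery, although the positives of each anchor lie on just two curves. Both theorems hold in every latent dimension at least two, for arbitrarily weak augmentations and with a single negative. Both extend to approximate minimizers.

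## 1. Introduction

A central aim of self-supervised learning is to extract the factors that generated unlabeled data. Contrastive learning provably does so in an idealized setting: when positives follow a von Mises-Fisher (vMF) law on a latent sphere, InfoNCE minimizers invert the generative process up to an orthogonal map (Zimmermann et al., 2021).

In that setting any latent can be a positive for any anchor. Augmentations behave differently. A hue shift has one parameter, so it moves an anchor along a curve, whatever the latent dimension.

Zaliaduonis et al. (2026) formalize this gap. Their *diversity condition* asks that the positives of an anchor reach every set of positive marginal probability. For an augmentation that freezes some latent coordinates, they show that standard InfoNCE prefers distorted maps. They then draw the negatives from the support of the positives. This restores the orthogonal minimizers, but leaves many others. They conclude that inductive bias must select among them.

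This leaves open which sampling mechanisms allow the loss itself to determine the geometry. We show that the relevant requirement is far weaker than diversity. We call it the ***connectivity condition***: each augmentation may preserve many features, but no feature may be preserved by all of them.

It is not evident that such a condition could suffice. With two flows, the loss constrains only two directions at each point, so it does not directly impose even a local isometry. Compositions of different augmentations are never sampled, and the encoder is only measurable. Section 5 exhibits a connected pair of flows for which recovery fails. Our contributions are to:

- Prove that connectivity is necessary and sufficient for isometric recovery for a class of rotations that includes the frozen-coordinate model (Theorem 4.3).
- Prove that two generic nonlinear flows suffice on every closed connected analytic latent manifold in the sphere, and that two is the least such number (Theorem 4.4).
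- Show that recovery is stable under small excess loss (Theorem 4.5).
- Give explicit designs, including one in which each anchor has finitely many possible views (Section 5).

## 2. Related Work

**Identifiability in Contrastive Learning.** The theorem of Zimmermann et al. (2021) has been extended to other marginals and losses (Matthes et al., 2023), and to anisotropic conditionals and hard negatives (Rusak et al., 2025). Zaliaduonis et al. (2026) remove differentiability using a probabilistic Mazur-Ulam theorem (Zaliaduonis & Gatidis, 2026). Related guarantees hold for distribution-matched objectives with diffusive pairs (Klindt et al., 2026; Nicollier et al., 2026). In all these recovery theorems the positive conditional has a density on the latent space. Ours may be supported on two curves.

**Augmentations and Invariance.** Singular conditionals identify shared blocks or individual factors up to invertible reparametrization (von Kügelgen et al., 2021; Eastwood et al., 2023; Yao et al., 2024). Gilligan-Lee et al. (2026) bound how much of a partially preserved factor an aligned encoder retains. These results do not determine distances. Linear recovery is possible from additive perturbations that span the latent space (Ahuja et al., 2022), or from batches of pairs sharing a linear group action (Schmidt et al., 2025). We use two augmentations in every dimension and allow them to act nonlinearly. Our connectivity condition is a measurable form of connectedness of the augmentation graph (HaoChen et al., 2021).

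**Rigidity and Regularity.** Beckman & Quarles (1953) obtain isometries from one preserved distance, which constrains a hypersurface around each point. Closest to our methods, Antonelli & Le Donne (2020) show that distributions on a Lie group that are polynomial of bounded degree along generating directions are analytic and form a finite-dimensional space. Our proofs pass through variants of this phenomenon, using ideas from control theory (Krener, 1974), functional equations (Járai, 2005) and locally nilpotent operators (Kac, 1990, Chapter 3). The further step here is to exclude all nonlinear solutions. Studying polynomial maps of spheres through their behavior at infinity also has precedents (Totaro, 2007).

## 3. Preliminaries

### 3.1 Contrastive Learning Framework

Latents lie in a manifold $\mathcal Z\subseteq\mathbb S^{k-1}$ with normalized volume $\sigma$ and have law $P_Z$. An injective measurable map $g$ generates observations, and an encoder $f$ maps them to $\mathbb S^{N-1}$. We study the recovery map $h=f\circ g$.

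### 3.2 Sampling Mechanism

There are $r$ augmentations. Augmentation $a$ consists of a connected Lie group $G_a$ acting real-analytically on $\mathcal Z$ and a law $\nu_a$ on $G_a$. A *flow* is the case $G_a=\mathbb R$, written $z\mapsto e^{tX}z$ for a vector field $X$.

For an anchor $z$, the negative law $P^-_{a,z}$ is the law of $\gamma z$ with $\gamma\sim\nu_a$. The positive law is its vMF reweighting:
$$
dP^+_{a,z}(\tilde z)\ \propto\ e^{\kappa z\cdot\tilde z}\,dP^-_{a,z}(\tilde z).
$$
Write $z=(u,v)$ with $\dim v\ge2$, and let $\gamma$ be a uniformly random rotation of $v$. This gives exactly the constrained positives and corrected negatives of Zaliaduonis et al. (2026, Sections 4.2 and 4.3). A uniformly random rotation of all coordinates gives the setting of Zimmermann et al. (2021).

### 3.3 Connectivity Condition

**Definition 3.1 (Connectivity Condition).** The augmentations are *connected* if every measurable set that is invariant, up to null sets, under all the groups $G_a$ has $\sigma$-measure zero or one.

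Diversity implies connectivity, because the positives of an anchor in an invariant set stay in that set.

### 3.4 Support-Corrected InfoNCE

**Definition 3.2 (Corrected Loss).** For weights $w_a>0$, let
$$
\mathcal L(h)=\sum_{a=1}^r w_a\,\mathbb E\left[-\log\frac{e^{h(z)\cdot h(\tilde z)/\tau}}{e^{h(z)\cdot h(\tilde z)/\tau}+\sum_{i=1}^M e^{h(z)\cdot h(z_i^-)/\tau}}\right].
$$
Here $z\sim P_Z$, and $\tilde z\sim P^+_{a,z}$ and $z_i^-\sim P^-_{a,z}$ are independent given $z$.

**Definition 3.3 (Identifiability).** The latent space is *identifiable* if every global minimizer of $\mathcal L$ agrees almost everywhere with a map $z\mapsto Az$, where $A^\top A=I_k$.

## 4. Theoretical Results

We assume the following throughout.

- **(A1)** $\mathcal Z\subseteq\mathbb S^{k-1}$ is a compact connected real-analytic submanifold without boundary, has dimension $n\ge2$, and spans $\mathbb R^k$.
- **(A2)** $P_Z$ has a positive density with respect to $\sigma$.
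- **(A3)** Each $\nu_a$ has a Haar density that is positive near the identity. Its support may be arbitrarily small.
- **(A4)** $h$ ranges over all measurable maps $\mathcal Z\to\mathbb S^{N-1}$, with $N\ge k$.
- **(A5)** $\tau=1/\kappa>0$, and $M\ge1$ is finite.

### 4.1 Reconstruction Along Orbits

Define the defect $D_h(z,z')=h(z)\cdot h(z')-z\cdot z'$.

**Lemma 4.1 (Minimizers Preserve Distances Along Orbits).** A map $h$ minimizes $\mathcal L$ if and only if, for every $a$, $D_h(z,\gamma z)=0$ for $\sigma\otimes\nu_a$-almost every $(z,\gamma)$. If $\mathcal L(h_j)\to\min\mathcal L$, then $D_{h_j}(z,\gamma z)\to0$ in probability for every $a$.

*Proof.* See Appendix A.1.

**Corollary 4.2 (Connectivity Is Necessary).** Identifiability implies connectivity.

*Proof.* Let $E$ be invariant with $0<\sigma(E)<1$. The map equal to $(z,0)$ on $E$ and $(-z,0)$ elsewhere is a minimizer by Lemma 4.1. It is not linear, because by (A1) linear maps that agree on a set of positive measure coincide. ∎

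### 4.2 Reconstruction Under Rotations

**Theorem 4.3 (Identifiability Is Equivalent to Connectivity).** Let $\mathcal Z=\mathbb S^{k-1}$, and let the $G_a$ act by rotations. Suppose that some $G_a$ acts nontrivially and fixes a nonzero vector. More generally, it suffices that the closure in $SO(k)$ of some $G_a$ contains an involution $R\neq\pm I$. Then the latent space is identifiable if and only if the augmentations are connected.

*Proof.* See Appendix A.3.

*Proof sketch.* A minimizer can be reconstructed by averaging along any orbit. Under connectivity, a composition of these averages is a smoothing operator, which forces $h$ to be a polynomial. The identity $h(z)\cdot h(Rz)=z\cdot Rz$ then extends to complex points. On a hyperboloid inside the complex sphere it says that $h$ grows linearly, so $h$ has degree one.

The two steps also make the role of inductive bias precise. By Lemma A.3, restricting $h$ to polynomials selects the isometries even with one frozen-coordinate augmentation. Under connectivity, the loss enforces this restriction by itself.

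### 4.3 Reconstruction Under Nonlinear Augmentations

Augmentations need not act linearly on the latents. Let $\Pi_z$ be the orthogonal projection onto the tangent space $T_z\mathcal Z$. A polynomial map $p:\mathbb R^k\to\mathbb R^k$ defines the vector field $X_p(z)=\Pi_z\,p(z)$.

**Theorem 4.4 (Two Generic Augmentations Are Enough).** For every $\mathcal Z$ there are a point $z_0$, an integer $d_0$, and a nonzero polynomial $\Delta(X,Y)$ in the Taylor coefficients of order at most $d_0$ at $z_0$ of two vector fields, with the following properties.

1. Suppose two of the augmentations are flows of analytic fields $X,Y$ with $\Delta(X,Y)\ne0$. Then the latent space is identifiable if and only if the augmentations are connected.
2. Let $d\ge d_0$. For Lebesgue-almost every pair $(p,q)$ of polynomial maps of degree at most $d$, the flows of $X_p,X_q$ are connected and satisfy $\Delta\ne0$. These two flows alone therefore make the latent space identifiable.
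3. If $\mathcal Z=\mathbb S^{k-1}$, the same holds for almost every pair of linear maps $p,q$.

*Proof.* See Appendix A.4.

*Proof sketch.* Each coordinate of a minimizer solves a linear differential equation along each flow. Solutions are determined by finitely many derivatives, uniformly in the fields. The absence of nonlinear solutions is therefore a rank condition, which holds generically once it holds in one example. We construct an example by degenerating the embedding of $\mathcal Z$ to a monomial map.

The exceptional set does not depend on $P_Z$, $\nu_a$, $w_a$, $\kappa$, $M$ or $N$.

The number two cannot be lowered. For $d\ge1$, the fields $X_p$ with a hyperbolic sink form a nonempty open set. A suitable small sphere around the sink meets each nonconstant trajectory in its basin exactly once. Disjoint open pieces of this sphere sweep out disjoint invariant open sets, so connectivity fails.

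### 4.4 Reconstruction Under Approximate Minimization

**Theorem 4.5 (Stability).** Assume connectivity and the hypotheses of either Theorem 4.3 or Theorem 4.4(1). For every $\eta>0$ there is $\varepsilon>0$ such that
$$
\mathcal L(h)\le\min\mathcal L+\varepsilon\quad\Longrightarrow\quad\min_{A^\top A=I}\mathbb E\|h(z)-Az\|^2\le\eta .
$$

*Proof.* See Appendix A.5.

The integrand of $\mathcal L$ is bounded. A small change in temperature, or a small total-variation change in the sampling law, therefore changes the loss by a uniformly small amount. Approximate recovery survives both.

## 5. Worked Examples

Here $\mathcal Z=\mathbb S^{k-1}$ with $k\ge3$, and $E_{ij}=e_ie_j^\top-e_je_i^\top$.

**Frozen Coordinates.** Let each augmentation rotate a proper block of at least two coordinates and freeze the others. Join two coordinates when they share a block. *The latent space is identifiable exactly when this graph on $\{1,\dots,k\}$ is connected.* If it is connected, the relations $[E_{ij},E_{jl}]=E_{il}$ generate $\mathfrak{so}(k)$, and Theorem 4.3 applies. Otherwise the squared norm of one component is a common invariant.

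For example, freezing $z_1$ in some training tuples and $z_k$ in the others gives exact recovery. The positives still lie in a null set.

**Two Explicit Flows.** The matrices $E_{12}$ and $\sum_jE_{j,j+1}$ generate $\mathfrak{so}(k)$, because bracketing $E_{1j}$ with the second produces $E_{1,j+1}$ modulo $\mathfrak{so}(j)$. Their two flows give identifiability in every dimension.

**Finitely Many Views.** Even (A3) can be dropped in the following case.

**Corollary 5.1 (Finite Support).** For Haar-almost every pair $\gamma_1,\gamma_2\in SO(k)$, the latent space is identifiable when $\nu_a$ is uniform on $\{I,\gamma_a,\dots,\gamma_a^k\}$.

*Proof.* See Appendix A.3.

Each anchor then has at most $2k+1$ possible views.

**Connectivity Without Identifiability.** The genericity assumption in Theorem 4.4 cannot be removed. On $\mathbb S^2$, use longitude $\alpha$ and height $u$, and take the analytic fields
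$$
X=\partial_\alpha,\qquad Y=(1-u^2)\left(\partial_u-\tfrac\pi2\partial_\alpha\right).
$$
They span the tangent plane away from the poles, so they are connected by Corollary A.2. Consider the twist $h(\alpha,u)=(\alpha+\pi u,u)$, which is the spiral map used as a generative process by Zaliaduonis et al. (2026).

On each $X$-orbit, $h$ is a rotation. On each $Y$-orbit, $c=\alpha+\pi u/2$ is constant, so $h$ agrees with the reflection $\alpha\mapsto2c-\alpha$. By Lemma 4.1, this nonlinear map is a global minimizer.

## 6. Conclusion

Support-corrected InfoNCE can recover latent geometry with neither sampling diversity nor inductive bias. For rotations with a frozen direction, connectivity is the exact requirement. For nonlinear augmentations, two generic flows suffice in every dimension. The non-uniqueness seen with one frozen block comes from the features that this augmentation never changes, and a second augmentation can remove it.

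**Limitations and future work.** We retain the matched vMF model, in which negatives come from the same augmentation as the positive but are less concentrated. The failure of standard InfoNCE proved by Zaliaduonis et al. (2026) is unaffected. Our results concern the population loss, and we report no experiments. We give no explicit bounds on $d_0$ or on the modulus in Theorem 4.5. We do not know whether the involution hypothesis in Theorem 4.3 can be removed.

## Impact Statement

This work is theoretical. It suggests designing augmentations by examining their common invariants. Its sampling assumptions should be checked before its guarantees are applied to a deployed system.

## A. Theoretical Results: Proofs

For each $a$, fix a relatively compact symmetric open neighborhood $B_a$ of the identity such that $\nu_a$ has positive density on $B_aB_a^{-1}$. Integrals over groups use Haar measure. We repeatedly use that null sets and convergence in measure pass to absolutely continuous finite measures.

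### A.1 Proofs for Reconstruction Along Orbits

*Proof of Lemma 4.1.*

**Step 1: Cross-entropy decomposition.** We use the classification form of InfoNCE (van den Oord et al., 2018). Insert the positive at a uniformly random position among the negatives, giving a list $y_0,\dots,y_M$. Given $z$ and this list, its position has law $\pi=\operatorname{softmax}(\kappa z\cdot y_i)$. Put $\pi^h=\operatorname{softmax}(\kappa h(z)\cdot h(y_i))$ and $\iota(z)=(z,0)$. Then
$$
\mathcal L(h)-\mathcal L(\iota)=\sum_aw_a\,\mathbb E\,\mathrm{KL}(\pi\,\|\,\pi^h).
$$
So $\iota$ is a minimizer, as is every map whose defect vanishes as stated.

The log-odds of positions $0$ and $1$ under $\pi^h$ and $\pi$ differ by $\kappa(D_h(z,y_0)-D_h(z,y_1))$. The entries of $\pi$ and $\pi^h$ have a uniform positive lower bound. So does the density of the list with respect to $(P^-_{a,z})^{\otimes(M+1)}$. Pinsker's inequality therefore gives, for independent $\gamma,\gamma'\sim\nu_a$,
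$$
\mathbb E\big(D_h(z,\gamma z)-D_h(z,\gamma'z)\big)^2\le C\,(\mathcal L(h)-\min\mathcal L).\tag{1}
$$
This step does not use (A3).

**Step 2: Removing the anchor-dependent constant.** Let $h_j$ be a minimizing sequence, and put $c_j=D_{h_j}(z,\gamma z)$ with $\gamma\sim\nu_a$. Given $\eta>0$, choose a neighborhood $B\subseteq B_a$ of the identity such that any two points of any set $Bz$ have inner product at least $1-\eta$. Let $\gamma_0$ be the identity, draw $\gamma_1,\dots,\gamma_{N+1}$ independently and uniformly from $B$, and put $z_i=\gamma_iz$.

For distinct $i,l,m$, the law of $(z_i,\gamma_l\gamma_i^{-1},\gamma_m\gamma_i^{-1})$ is absolutely continuous with respect to $P_Z\otimes\nu_a\otimes\nu_a$. By (1) and the symmetry of the defect, $D_{h_j}(z_i,z_l)=c_j+o(1)$ in probability for all $i\ne l$. The Gram matrix of the $N+2$ vectors $h_j(z_i)$ is therefore
$$
(1+c_j)\mathbf 1\mathbf 1^\top-c_jI+E_j,\qquad\|E_j\|\le(N+2)\eta+o(1).
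$$
It has rank at most $N$, so its kernel contains a unit vector orthogonal to $\mathbf 1$. Testing on that vector gives $|c_j|\le(N+2)\eta+o(1)$. Since $\eta$ is arbitrary, $c_j\to0$ in probability. A constant sequence gives the claim for minimizers. ∎

### A.2 Proofs for Regularity of Minimizers

Let $J\subseteq B_a$ be nonempty and open. Choose a nonzero $\chi\ge0$ in $C_c^\infty(J)$, and set
$$
\Gamma(z)=\int\chi(\gamma)(\gamma z)(\gamma z)^\top d\gamma,\qquad K(z,\gamma)=\chi(\gamma)(\gamma z)^\top\Gamma(z)^+z,
$$
where $\Gamma^+$ is the pseudoinverse. If $\xi\in\ker\Gamma(z)$, the analytic function $\gamma\mapsto\xi\cdot\gamma z$ vanishes on an open set, hence on $G_a$. Thus $z\perp\ker\Gamma(z)$, and
$$
\int K(z,\gamma)\,\gamma z\,d\gamma=z.\tag{2}
$$
Define $T_{a,J}\varphi(z)=\int K(z,\gamma)\varphi(\gamma z)\,d\gamma$. Expanding the square and using (2) gives
$$
\|h(z)-T_{a,J}h(z)\|^2=\iint K(z,\gamma)K(z,\gamma')D_h(\gamma z,\gamma'z)\,d\gamma\,d\gamma'-2\int K(z,\gamma)D_h(z,\gamma z)\,d\gamma.\tag{3}
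$$
By Lemma 4.1, every minimizer satisfies
$$
h=T_{a,J}h\quad\text{almost everywhere.}\tag{4}
$$

We need smooth kernels in two cases.

- **Flows.** Let $W_X(z)=\det(z,Xz,\dots,X^{k-1}z)$, where $X$ acts as a derivation on each coordinate of $z$. Where $W_X\ne0$, the orbit spans $\mathbb R^k$. There $\Gamma$ is invertible and $K$ is smooth.
- **Rotations.** We instead choose $K\in C_c^\infty(J)$, independent of $z$, with $\int K(\gamma)\gamma\,d\gamma=I$. This is possible because a linear functional on matrices that vanishes on $J$ vanishes at $I$, by analyticity. Equations (2)–(4) still hold.

A family of augmentations is *bracket generating* on $U$ if the Lie algebra generated by their vector fields spans every tangent space over $U$.

**Lemma A.1 (Averaging Along Orbits Is Smoothing).** Suppose a family of augmentations is bracket generating on an open set $U$. Suppose each $T_{a,J}$ has a kernel that is smooth over $U$ and supported in a compact subset of $J$. Every $z_0\in U$ then has a neighborhood $U_0$ on which some composition $T=T_{a_1,J_1}\cdots T_{a_n,J_n}$ satisfies
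$$
T\varphi(z)=\int\widetilde K(z,y)\varphi(y)\,d\sigma(y),\qquad\widetilde K\in C^\infty(U_0\times\mathcal Z).
$$
All intermediate evaluations lie in a compact subset of $U$.

*Proof.* We first follow Krener's argument. Suppose $(t_1,\dots,t_j)\mapsto e^{t_jX_j}\cdots e^{t_1X_1}z_0$ parametrizes a $j$-dimensional submanifold near some small time vector. If $j<n$, some generating field is not everywhere tangent to it, since otherwise all brackets would be tangent. Appending its flow raises the rank at a point of non-tangency. Starting from $j=0$, we reach rank $n$ at arbitrarily small times.

Hence there are small open sets $U_0$ and $J_i\subseteq B_{a_i}$ on which
$$
(z,\gamma_1,\dots,\gamma_n)\mapsto(z,\gamma_n\cdots\gamma_1z)
$$
is a submersion, with intermediate points in a compact subset of $U$. The operator $T$ integrates $\varphi(\gamma_n\cdots\gamma_1z)$ against a smooth weight compactly supported in the $\gamma_i$. Integrating this weight over the fibers of the submersion gives $\widetilde K$. ∎

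**Corollary A.2.** Augmentations that are bracket generating on a connected open set of full measure are connected.

*Proof.* Apply Lemma A.1 with probability densities as kernels. The indicator of an invariant set is fixed by $T$. It therefore has a continuous version on the open set, which must be constant. ∎

### A.3 Proofs for Reconstruction Under Rotations

**Lemma A.3 (One Involution Forces Linearity).** Let $h:\mathbb S^{k-1}\to\mathbb S^{N-1}$ be polynomial, and let $R\ne\pm I$ be an orthogonal involution. If $h(z)\cdot h(Rz)=z\cdot Rz$ for all $z$, then $h$ is a linear isometry.

*Proof.* Choose coordinates with $R(u,v)=(u,-v)$. Both blocks are nonempty.

A polynomial vanishing on the real sphere is divisible by $z\cdot z-1$, and one vanishing on the real cone $\|u\|=\|v\|$ is divisible by $u\cdot u-v\cdot v$. In either case, divide in the variable $u_1$. The remainder is affine in $u_1$ and has two distinct roots for an open set of the other variables, so it is zero.

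Write $h=h_0+\dots+h_d$, with $h_j$ homogeneous harmonic of degree $j$ and $h_d\ne0$. Let $h^\pm=(h\pm h\circ R)/2$. On the sphere,
$$
h^+\cdot h^+=u\cdot u,\qquad h^-\cdot h^-=v\cdot v.
$$
By divisibility, these bilinear identities hold at all complex points with $z\cdot z=1$.

For real unit vectors $u_0,v_0$, take $z_s=(u_0\cosh s,\ i\,v_0\sinh s)$. The vector $h^+(z_s)$ is real, because $h^+$ is even in $v$. Likewise $h^-(z_s)$ is purely imaginary. The Hermitian norm thus satisfies
$$
\|h(z_s)\|^2=h^+\cdot h^+-h^-\cdot h^-=\cosh^2s+\sinh^2s.
$$
If $d\ge2$, dividing by $e^{2ds}$ and letting $s\to\infty$ gives $h_d(u_0,iv_0)=0$. By homogeneity, $h_d(u,iv)$ vanishes on the real cone. Hence $h_d$ is divisible by $z\cdot z$, which is impossible for a nonzero harmonic polynomial.

So $h(z)=h_0+Az$. Evaluating $\|h\|=1$ at $\pm z$ gives $A^\top A=(1-\|h_0\|^2)I$. Since $h^-=A(0,v)$ has norm $\|v\|$, we obtain $h_0=0$. ∎

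*Proof of Theorem 4.3.* Necessity is Corollary 4.2. Assume connectivity, and let $h$ be a minimizer.

**Step 1: Bracket generation.** Let $G\subseteq SO(k)$ be the connected Lie subgroup whose Lie algebra is generated by those of the $G_a$. It is irreducible, since the norm of the projection onto an invariant subspace is a common invariant. An irreducible connected Lie subgroup of $SO(k)$ is closed (Kobayashi & Nomizu, 1963, Appendix 5). The distance to a $G$-orbit is continuous and invariant, hence identically zero. So $G$ is transitive, and the augmentations are bracket generating everywhere.

**Step 2: The minimizer is polynomial.** Let $\mathcal E\subseteq L^2(\sigma)$ be the closed subspace fixed by all the operators $T_{a,J}$. By (4), it contains the coordinates of $h$. Lemma A.1 and compactness of the sphere give $\|\varphi\|_{C^1}\le C\|\varphi\|_{L^2}$ on $\mathcal E$. Its unit ball is therefore compact, so $\dim\mathcal E<\infty$.

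Each $T_{a,J}$ is an integral of rotations, so it commutes with projection onto the spherical harmonics of each degree. These mutually orthogonal projections preserve $\mathcal E$, and only finitely many can be nonzero on it. Thus $h$ agrees almost everywhere with a polynomial, which is sphere-valued by continuity.

**Step 3: The polynomial is linear.** The analytic function $D_h(z,\gamma z)$ vanishes for $\gamma\in B_a$. It therefore vanishes on $G_a$ and on its closure in $SO(k)$.

If $G_a$ acts nontrivially and fixes a nonzero vector, its closure contains a circle, hence an involution $R\ne I$. This involution fixes the same vector, so $R\ne-I$. Under either form of the hypothesis, Lemma A.3 applies. ∎

*Proof of Corollary 5.1.* Almost surely, the positive powers of each $\gamma_a$ are dense in a maximal torus, and $\gamma_1,\gamma_2$ generate a dense subgroup of $SO(k)$ (Auerbach, 1934).

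Let $h$ be a minimizer. Since $D_h(z,z)=0$, inequality (1) gives $D_h(z,\gamma_a^jz)=0$ almost everywhere for $0\le j\le k$. The families $(h(\gamma_a^jz))_{j=0}^k$ and $(\gamma_a^jz)_{j=0}^k$ thus have the same Gram matrix. Both therefore satisfy the Cayley-Hamilton relation of $\gamma_a$.

It follows that the sequence $D_h(z,\gamma_a^jz)$ obeys a linear recurrence of order $k$, so it vanishes for all $j\ge0$. By $L^2$-continuity of rotations, the defect vanishes along both tori. So $h$ minimizes the loss for these tori with their Haar measures. They satisfy the connectivity condition, and each contains a conjugate of $\operatorname{diag}(-1,-1,1,\dots,1)$. Theorem 4.3 applies. ∎

### A.4 Proofs for Reconstruction Under Nonlinear Augmentations

We first work near $0\in\mathbb R^n$. Consider triples $(X,Y,\psi)$ consisting of two analytic vector fields and an analytic map $\psi$ into $\mathbb R^k$. Call a triple *regular* if the determinants
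$$
W_X=\det(X^j\psi)_{j=0}^{k-1},\qquad W_Y=\det(Y^j\psi)_{j=0}^{k-1},\qquad H=\det(\operatorname{ad}_X^jY)_{j=1}^n
$$
are nonzero at $0$. Cramer's rule then gives a unique operator
$$
Q_X=X^k-\sum_{j<k}c_jX^j\quad\text{with}\quad Q_X\psi=0,
$$
and likewise $Q_Y$. A *solution* is a scalar $\varphi$ with $Q_X\varphi=Q_Y\varphi=0$. The $k$ components of $\psi$ are independent solutions. Call a regular triple *rigid* if they span all formal power series solutions.

**Lemma A.4 (Reduction of Long Words).** There is $L=L(n,k)$ with the following property. In the free associative algebra on $X,Y$, every word of length $L$ is a linear combination of degree-$L$ elements of the forms $wX^k$, $wY^k$ and $wbw'$. Here $w,w'$ are words and $b$ is a Lie bracket of length $n+2$.

*Proof.* The quotient by the two-sided ideal generated by these brackets is the enveloping algebra $\mathcal U$ of a finite-dimensional nilpotent Lie algebra $\mathfrak n$. It suffices to show that the graded module $\mathcal M=\mathcal U/(\mathcal UX^k+\mathcal UY^k)$ is finite-dimensional.

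The derivation $\operatorname{ad}_X$ is locally nilpotent on $\mathcal U$, and
$$
X^mw=\sum_j\binom mj(\operatorname{ad}_X^jw)X^{m-j}.
$$
So $X$ acts locally nilpotently on $\mathcal M$, and similarly so does $Y$.

Conjugation by $e^{tX}$ and $e^{tY}$ preserves the set of elements of $\mathfrak n$ that act locally nilpotently. The span of this set contains $X,Y$ and is stable under $\operatorname{ad}_X$ and $\operatorname{ad}_Y$, so it equals $\mathfrak n$. Choose a basis $\xi_1,\dots,\xi_s$ from this set. By the Poincaré-Birkhoff-Witt theorem, $\mathcal M=\mathbb R[\xi_1]\cdots\mathbb R[\xi_s]\cdot1$. Each factor takes a finite-dimensional subspace to a finite-dimensional subspace. ∎

**Lemma A.5 (Rigidity Is Generic Once It Occurs).** Given a rigid triple, there is a polynomial $\Delta$ in finitely many Taylor coefficients of $(X,Y,\psi)$ that is nonzero at that triple and whose nonvanishing implies rigidity. Moreover, for a rigid triple, every smooth solution is a linear combination of the components of $\psi$ near $0$.

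*Proof.*

**Step 1: Finitely many derivatives determine a solution.** Treat the derivatives of the components of $X,Y,\psi$ as indeterminates. Let $\mathcal R$ be the differential ring that they generate together with $(W_XW_YH)^{-1}$. Identities between differential operators over $\mathcal R$ hold for every regular triple.

Let $\mathcal I$ be the left ideal generated by $Q_X,Q_Y$. Let $F_\ell$ be the left $\mathcal R$-span of words in $X,Y$ of length at most $\ell$. The Leibniz rule gives $F_\ell F_m\subseteq F_{\ell+m}$.

Since $H$ is invertible, every vector field lies in $F_{n+1}$. This includes each $\partial_i$ and each bracket of length $n+2$. All three types of element in Lemma A.4 therefore lie in $F_{L-1}+\mathcal I$. Hence $F_L\subseteq F_{L-1}+\mathcal I$, and by induction the same holds for every $F_\ell$. In particular, for every multi-index $\alpha$,
$$
\partial^\alpha\equiv\sum_{|\beta|<L}c_{\alpha\beta}\,\partial^\beta\pmod{\mathcal I},\qquad c_{\alpha\beta}\in\mathcal R.\tag{5}
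$$
For $|\alpha|<L$ we take $c_{\alpha\beta}=\delta_{\alpha\beta}$.

**Step 2: Rigidity is a rank condition.** For $\zeta=(\zeta_\beta)_{|\beta|<L}\in\mathbb R^m$, let $\varphi_\zeta$ be the formal series with $\partial^\alpha\varphi_\zeta(0)=\sum_\beta c_{\alpha\beta}(0)\zeta_\beta$. The map $\zeta\mapsto\varphi_\zeta$ is injective, and by (5) its image contains every formal solution.

The equations $Q_X\varphi_\zeta=Q_Y\varphi_\zeta=0$ form a countable linear system in $\zeta$. Its coefficients are fixed elements of $\mathcal R$ evaluated at $0$. Its rank is at most $m-k$, with equality exactly for rigid triples. Choose a minor of size $m-k$ that is nonzero at the given triple. Clear its denominators and multiply by $W_XW_YH$ to obtain $\Delta$.

**Step 3: Smooth solutions.** Let $\varphi$ be a smooth solution for a rigid triple. After subtracting a linear combination of the components of $\psi$, its Taylor series at $0$ vanishes. By (5), the vector $\Phi=(\partial^\beta\varphi)_{|\beta|<L}$ satisfies linear equations $\partial_i\Phi=C_i\Phi$ with smooth coefficients. Uniqueness for ordinary differential equations along rays gives $\Phi=0$ near $0$. ∎

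Fix positive, rationally independent numbers $\lambda_1,\dots,\lambda_n$, and put
$$
X_0=\sum_i\lambda_i(x_i+1)\partial_i,\qquad Y_0=\sum_i\lambda_i(x_i-1)\partial_i.
$$

**Lemma A.6 (A Rigid Monomial Model).** Let $S\subset\mathbb N^n$ have $k$ elements and be closed under decreasing coordinates. Then $(X_0,Y_0,(x^\alpha)_{\alpha\in S})$ is rigid.

*Proof.* The span $V$ of these monomials is translation invariant. It has the bases $(x+\mathbf 1)^\alpha$ and $(x-\mathbf 1)^\alpha$, for $\alpha\in S$. These consist of eigenfunctions of $X_0$ and $Y_0$ respectively, with distinct eigenvalues $\lambda\cdot\alpha$, and none vanishes at $0$. Also,
$$
\operatorname{ad}_{X_0}^jY_0=-2\sum_i\lambda_i(-\lambda_i)^j\partial_i\qquad(j\ge1).
$$
All three determinants are thus nonzero multiples of Vandermonde determinants, so the triple is regular. Moreover $Q_{X_0}=\mu(X_0)$ and $Q_{Y_0}=\mu(Y_0)$, where $\mu(t)=\prod_{\alpha\in S}(t-\lambda\cdot\alpha)$.

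Let $\varphi$ be a formal solution. The first equation gives $\varphi=\sum_{\alpha\in S}\varphi_\alpha$ with $X_0\varphi_\alpha=(\lambda\cdot\alpha)\varphi_\alpha$.

Substitute $Y_0=X_0-2\sum_i\lambda_i\partial_i$ and expand $\mu(Y_0)=\sum_{|\beta|\le k}\mu_\beta$, where $\mu_\beta$ collects the products containing $\partial_i$ exactly $\beta_i$ times for each $i$. These operators have polynomial coefficients and satisfy
$$
[X_0,\mu_\beta]=-(\lambda\cdot\beta)\mu_\beta,\qquad\mu_{ke_i}=(-2\lambda_i\partial_i)^k.
$$
So $\mu_\beta\varphi_{\alpha'}$ lies in the $X_0$-eigenspace with eigenvalue $\lambda\cdot(\alpha'-\beta)$. Take the component of $\mu(Y_0)\varphi=0$ with eigenvalue $\lambda\cdot(\alpha-ke_i)$. Rational independence gives
$$
(-2\lambda_i\partial_i)^k\varphi_\alpha=-\sum_{\substack{\alpha'-\beta=\alpha-ke_i\\ \beta\ne ke_i}}\mu_\beta\varphi_{\alpha'}.
$$
Every term on the right has $\beta_i<k$, hence $\alpha'_i<\alpha_i$. Operators with polynomial coefficients preserve the space of series annihilated by a power of $\partial_i$. By induction on $\alpha_i$, each $\varphi_\alpha$ lies in that space.

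This holds for every $i$, so $\varphi_\alpha$ is a polynomial. Its eigenvalue forces it to be a multiple of $(x+\mathbf 1)^\alpha$. Thus $\varphi\in V$. ∎

**Lemma A.7 (Every Latent Manifold Has a Rigid Triple).** There is a local analytic parametrization $\psi$ of $\mathcal Z$ such that $(X_0,Y_0,\psi)$ is rigid.

*Proof.* Start with any analytic parametrization $\psi$ on a connected domain. We use the classical construction of generalized Wronskians. Order multi-indices by the weight $\lambda\cdot\alpha$. Let $S$ consist of those $\alpha$ for which $\partial^\alpha\psi$ is not in the span of the earlier derivatives, over the field of quotients of analytic functions.

By (A1), the derivatives of $\psi$ at any point span $\mathbb R^k$, so $|S|=k$. Differentiating a dependence shows that $\alpha\notin S$ implies $\alpha+e_i\notin S$. Hence Lemma A.6 applies to $S$.

Move the origin to a point where $\det(\partial^\alpha\psi)_{\alpha\in S}\ne0$. By Cramer's rule, each $\partial^\beta\psi(0)$ is a combination of the $\partial^\alpha\psi(0)$ with $\alpha\in S$ and $\lambda\cdot\alpha\le\lambda\cdot\beta$. After an invertible linear change of the target, the components of $\psi$ therefore have the form
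$$
\psi_\alpha(x)=x^\alpha+\text{terms of greater weight},\qquad\alpha\in S.
$$
As $\varepsilon\downarrow0$, the functions $\varepsilon^{-\lambda\cdot\alpha}\psi_\alpha(\varepsilon^{\lambda_1}x_1,\dots,\varepsilon^{\lambda_n}x_n)$ converge coefficientwise to $x^\alpha$. By Lemmas A.5 and A.6, they form a rigid triple with $X_0,Y_0$ for small $\varepsilon$. Rigidity depends only on the span of the components, so $x\mapsto\psi(\varepsilon^{\lambda_1}x_1,\dots,\varepsilon^{\lambda_n}x_n)$ is the required parametrization. ∎

*Proof of Theorem 4.4.* Take $\psi$ from Lemma A.7 and put $z_0=\psi(0)$. Take $\Delta$ from Lemma A.5 and hold $\psi$ fixed. Choose $d_0\ge2n$ at least as large as the orders occurring in $\Delta$.

**Part 1.** Necessity is Corollary 4.2. Let $h$ be a minimizer. Near $z_0$, the two flows are bracket generating and have smooth kernels. By (4) and Lemma A.1, $h$ has a smooth version there.

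By continuity, $D_h(e^{sX}z,e^{tX}z)=0$ for all $z$ near $z_0$ and all small $s,t$. Differentiating in $s$ and $t$ gives
$$
X^ih\cdot X^jh=X^iz\cdot X^jz\qquad(i,j\ge0).\tag{6}
$$
Hence $\|Q_Xh\|^2=\|Q_Xz\|^2=0$, and likewise $Q_Yh=0$. Lemma A.5 gives $h(z)=Az$ near $z_0$. Since $W_X(z_0)\ne0$, equation (6) gives $A^\top A=I$.

Let $O$ be the largest open set on which $h(z)=Az$ almost everywhere. Suppose $\gamma z_1\in O$ with $\gamma\in B_a$. Choose neighborhoods $J\subseteq B_a$ of $\gamma$ and $U_1$ of $z_1$ with $JU_1\subseteq O$. By (2) and (4),
$$
h(z)=T_{a,J}h(z)=Az\quad\text{for almost every }z\in U_1.
$$
So $z_1\in O$. Since $B_a$ generates $G_a$, the nonempty open set $O$ is invariant under every augmentation. Connectivity gives $\sigma(O)=1$.

**Part 2.** At any point, the Taylor coefficients of $X_p$ up to order $d$ can be prescribed freely: extend a tangent field locally to $\mathbb R^k$ and let $p$ be its Taylor polynomial. So $\Delta(X_p,X_q)$ is a nonzero polynomial in $(p,q)$, and it vanishes only on a null set.

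By parametric transversality, $X_p$ has finitely many zeros for almost every $p$. Fix such a $p$. Near any other point, choose coordinates in which $X_p=\partial_1$. In these coordinates it is clear that the linear map
$$
q\mapsto\big(\operatorname{ad}_{X_p}^jX_q(z)\big)_{j=0}^{2n-1}\in(T_z\mathcal Z)^{2n}
$$
is onto. The $n\times2n$ matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$. By parametric transversality again, for almost every $q$ they are avoided at every $z$ with $X_p(z)\ne0$.

The two fields are then bracket generating outside a finite set. Its complement is connected because $n\ge2$. Corollary A.2 and Fubini's theorem finish the proof.

**Part 3.** On the sphere, use $\psi(x)=(x,1)/\sqrt{1+\|x\|^2}$. Its components are the monomials $x_1,\dots,x_n,1$ multiplied by one nonvanishing function. This multiplication preserves regularity and conjugates $Q_{X_0}$ and $Q_{Y_0}$. By Lemma A.6, $(X_0,Y_0,\psi)$ is rigid, and we may define $\Delta$ from this triple.

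For a matrix $C$, the flow of $\Pi_zCz$ is $z\mapsto e^{tC}z/\|e^{tC}z\|$. Every affine field in the coordinates $x$ arises in this way, including $X_0$ and $Y_0$. So $\Delta$ restricts to a nonzero polynomial on pairs of matrices.

Finally, generating $\mathfrak{gl}(k)$ as a Lie algebra is a Zariski-open condition on pairs of matrices. It holds for a generic diagonal matrix and the all-ones matrix, hence almost everywhere. The generated fields then include all infinitesimal rotations, and Corollary A.2 gives connectivity. ∎

### A.5 Proofs for Reconstruction Under Approximate Minimization

*Proof of Theorem 4.5.* It suffices to show that every minimizing sequence $h_j$ has a subsequence converging in measure to a linear isometry.

For rotations, let $U=\mathcal Z$. For two flows, let $U=\{W_XW_YH\ne0\}$. This set contains $z_0$, so it has full measure by analyticity. In both cases Lemma A.1 applies on $U$.

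By Lemma 4.1 and (3), $h_j-T_{a,J}h_j\to0$ in $L^1$ on compact subsets of $U$, for each operator used in Lemma A.1. With $T=T_1\cdots T_n$ and $U_0$ from that lemma,
$$
h_j-Th_j=\sum_{i=1}^nT_1\cdots T_{i-1}(h_j-T_ih_j)\longrightarrow0\quad\text{in }L^1_{\mathrm{loc}}(U_0).
$$
The maps $Th_j$ are locally bounded in $C^1$. The Arzelà-Ascoli theorem and a diagonal argument over a countable cover of $U$ give a subsequence of $h_j$ converging in measure.

Its limit is sphere-valued. Every sampled point has a marginal law absolutely continuous with respect to $\sigma$, so bounded convergence shows that the limit minimizes $\mathcal L$. By Theorem 4.3 or Theorem 4.4, it is a linear isometry. ∎
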